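\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mat}{mat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cK}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\step}[1]{\par\smallskip\noindent{\bf Step #1}.}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Gaussian fluctuations and exact risk of maximum likelihood estimators for high-dimensional determinantal point processes}
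\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the error distribution of the maximum likelihood estimator for a determinantal point process on $N$ items when the sample size $n$ exceeds the number of parameters by only a polylogarithmic factor. The true marginal kernel $K$ is assumed to have off-diagonal entries of order $N^{-1/2}$, as a typical kernel with a given spectrum does. The likelihood is maximized globally over all kernels with spectrum in a fixed compact subinterval of $(0,1)$. We show that the error is approximately a Gaussian matrix with independent entries of variance $1/(4n\Omega_{ij})$, where $\Omega$ is the inverse covariance matrix of the indicator vector of the process. This gives a Berry--Esseen type bound, the exact asymptotic risk, and the efficiency of the frequency method. The sample size requirement is optimal up to logarithmic factors.
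\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) were proposed by Macchi \cite{Mac75} as a model for fermions. Since the work of Kulesza and Taskar \cite{KT12} they have also been a standard model for diverse subsets of a finite catalogue. In such applications the number $N$ of items is large, and the kernel has $N(N+1)/2$ unknown entries. One wants to know how many observations the maximum likelihood estimator (MLE) needs, and what its error then looks like.

The existing distribution theory keeps $N$ fixed. Brunel, Moitra, Rigollet and Urschel \cite{BMRU17} prove asymptotic normality for irreducible kernels, and show that the asymptotic variance can be exponentially large in $N$. Hu and Shi \cite{HS23}, whose paper is our starting point, give almost sure consistency and a Berry--Esseen bound of order $n^{-1/4}$. Their constant depends on $N$ and on the inverse Fisher information. For two-by-two blocks they compute the MLE and its covariance explicitly, and observe that it agrees with the frequency method. Beyond that case the likelihood has many critical points \cite{FSZ23}, and maximizing it is NP-hard in general \cite{GJWX22}. Moment estimators are studied in \cite{UBMR17,GL25}. Baraud \cite{Bar26} estimates the distribution of any DPP at the Hellinger rate $N\sqrt{\log n/n}$. To our knowledge, the distribution of the MLE of a full kernel has not been determined when $N$ grows.

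We do this for \emph{flat} kernels (Definition \ref{flat}). They include kernels built from conference matrices or random signs and, with high probability, kernels with uniformly random eigenvectors. Our contributions are the following.
\begin{enumerate}
\item[(i)] The global MLE is strongly consistent once $n\ge N^2\operatorname{polylog}N$, and no estimator is consistent over flat kernels when $n\le cN^2$ (Section \ref{s:cons}).
\item[(ii)] At the same sample size, the error of the MLE equals the efficient linear term up to a vanishing relative error (Theorem \ref{expansion}). It is therefore approximately Gaussian, with a Berry--Esseen type bound (Theorem \ref{main}).
\item[(iii)] The covariance, explicit for $N=2$, becomes explicit again for large $N$. The Fisher information is asymptotically diagonal (Theorem \ref{fisher}), and for most pairs $i\ne j$ the sign-aligned MLE $\tilde K_n$ satisfies
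\[
(\tilde K_n-K)_{ij}\approx\mathcal N\Big(0,\frac1{4n\,\Omega_{ij}}\Big),\qquad \Omega=\big(K\circ(I-K)\big)^{-1},
\]
where $\circ$ is the entrywise product. For random eigenvectors the limiting risk depends only on the mean and variance of the spectrum (Theorem \ref{haar}).
\end{enumerate}

General finite-sample theories such as \cite{Spo12} require the likelihood to be nearly quadratic on a Fisher ball containing the estimator. Here that ball has radius about $N/\sqrt n$. A single entry can change sign within Fisher distance about $1/N$, so such an approximation cannot be expected unless $n\gg N^4$. We instead prove that the log-likelihood ratio is a holomorphic function of the kernel with a dimension-free subexponential bound. This lets us cut the relevant part of the model into $e^{o(N^2)}$ nearly linear pieces, which are too few for the estimator to gain by choosing among them.

Section 2 sets up notation and proves the holomorphic bound. Section 3 contains the main results. Section 4 evaluates the variance for two families of kernels and compares the MLE with the frequency method. Section 5 concludes.

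\section{Preliminary}

We identify a random subset of $[N]$ with its indicator vector $X\in\{0,1\}^N$. Let $\cK_\delta$ be the set of real symmetric matrices with $\delta I\preceq K\preceq(1-\delta)I$. In terms of the ensemble $L=K(I-K)^{-1}$, this is the set $E_{\delta,1-\delta}$ of \cite{HS23}. The DPP with kernel $K\in\cK_0$ satisfies $\E\prod_{i\in S}X_i=\det K_S$ and has mass function
\begin{equation}\label{pmf}
p_K(x)=(-1)^{N-|x|}\det(K-I+\diag x).
\end{equation}
Put $G_K(x)=(K-I+\diag x)^{-1}$. The entries of $x-\frac12$ are $\pm\frac12$, so $\|G_K\|\le1/\delta$ on $\cK_\delta$. The derivative of $\log p_K$ in the direction $U$ is $\Tr(G_KU)$.

Conjugation by an element of the group $\cD$ of diagonal sign matrices does not change $p_K$. We use the distances
\[
\ell(K',K)=\min_{D\in\cD}\|DK'D-K\|_F,\qquad h(K',K)^2=\sum_x\big(\sqrt{p_{K'}(x)}-\sqrt{p_K(x)}\big)^2 .
\]
We write $\|\cdot\|$ for the operator or Euclidean norm, and $|M|_p$ for the entrywise $\ell_p$ norm.

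\begin{definition}\label{flat}
Let $\kappa\ge1$. A kernel $K$ is $\kappa$-flat if $|K_{ij}|\le\kappa/\sqrt N$ for all $i\ne j$, and for every $i$ at least $0.9N$ indices $j\ne i$ satisfy $|K_{ij}|\ge1/(\kappa\sqrt N)$.
\end{definition}

From now on $\delta\in(0,\frac14)$ is fixed, and $C$ denotes constants that depend only on $\delta$. The true kernel is $K\in\cK_{2\delta}$, and we put
\[
m_i=K_{ii},\qquad \sigma_i^2=m_i(1-m_i),\qquad A=K-\diag m,\qquad G=G_K .
\]
For a function $\varphi$ on $\{0,1\}^N$, $P\varphi$ is its mean under $p_K$ and $\|\varphi\|_2$ is its $L^2(P)$ norm. Its subexponential norm is $\|\varphi\|_\psi=\inf\{b>0:Pe^{|\varphi|/b}\le2\}$.

\subsection{Conditioning}

Let $\cB$ be the set of \emph{complex} symmetric matrices $K'$ with $\|K'-I/2\|<(1-\delta)/2$. For $K'\in\cB$ and $S\subseteq[N]$, put $A'=K'-\diag m$ and
\[
M^S(K')=A'-A'_{[N],S}\big((K'-I+\diag x)_S\big)^{-1}A'_{S,[N]} .
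\]
This matrix depends only on $x_S$ and has norm at most $C$. Put also $\Delta_i=1/(m_i-1+x_i)$ and $\Delta=\diag(\Delta_i)$.

Fix $k\notin S$, and write $M'=M^S(K')$ and $\pi'=m_k+M'_{kk}$. The number $\pi'-\frac12+z$ is the Schur complement at $k$ of $(K'-I/2)_{S\cup k}+\diag(x_S-\frac12,z)$. This matrix is invertible whenever $|z|\ge(1-\delta)/2$, so $|\pi'-\frac12|<(1-\delta)/2$. Block inversion gives
\begin{equation}\label{update}
M^{S\cup k}(K')=M'-g'uu^T,\qquad u=M'e_k,\qquad g'=\frac1{\pi'-1+x_k},\qquad |g'|\le C .
\end{equation}
This update multiplies the $k$th column by $g'/\Delta_k$, which is bounded away from zero. Hence it can be undone by an update of the same form, with a bounded coefficient.

We drop the primes when $K'=K$. By \eqref{pmf}, $\pi=\PP(X_k=1\mid X_S)$, and therefore
\begin{equation}\label{drift}
\E[g'\mid X_S]=\frac{M_{kk}-M'_{kk}}{\pi'(1-\pi')},\qquad \E[\Delta_k\mid X_S]=\frac{M_{kk}}{\sigma_k^2}.
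\end{equation}
In particular $M^S(K)$ is a martingale in $S$. This property of conditional kernels is known from \cite{BQS21}. The same Schur complement argument shows that, given $X_S$, the process on $R=S^c$ is a DPP whose kernel $K^R=(\diag m+M)_R$ has spectrum in $[\delta,1-\delta]$, and that
\begin{equation}\label{cavity}
G_R=(K^R-I+\diag x_R)^{-1}.
\end{equation}

Let $S_t$ contain each index independently with probability $t$, independently of $X$. We use the Margulis--Russo formula, obtained by differentiating the law of $S_t$:
\begin{equation}\label{russo}
\frac{d}{dt}\E\Psi_t(S_t)=\E(\partial_t\Psi_t)(S_t)+\sum_k\E\big[\Psi_t(S_t\cup k)-\Psi_t(S_t\setminus k)\big].
\end{equation}

\subsection{A dimension-free bound for the likelihood ratio}

Let $f_S(K')$ be the holomorphic logarithm of $\det(I+\Delta_SA'_S)$ on the convex set $\cB$ that vanishes at $\diag m$, and let $f=f_{[N]}$. For real $K'$ we have $f(K')=\log(p_{K'}/p_{\diag m})$. For $k\notin S$,
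\begin{equation}\label{finc}
f_{S\cup k}(K')-f_S(K')=\log(1+\Delta_kM'_{kk})=\Delta_kM'_{kk}+O(|M'_{kk}|^2).
\end{equation}
The branch here is the principal one, because $1+\Delta_kM'_{kk}=\Delta_k(\pi'-1+x_k)$ has real part at least $\delta/2$ throughout $\cB$. Define
\[
F(M)=|M|_4^4+\sum_i|M_{ii}|^2 .
\]
If $K$ is $\kappa$-flat, then $F(A)\le\kappa^4$.

\begin{theorem}\label{key}
For all $K\in\cK_{2\delta}$ and $K'\in\cB$, we have $\|f(K')\|_\psi\le C(1+F(A)+F(A'))$.
\end{theorem}

\begin{proof}
\step1 Let $M$ be any complex symmetric matrix with $\|M\|\le C$, and let $u=Me_k$. Put $Q_{ij}=4|M_{ij}|^2\overline{M_{ij}}+2\overline{M_{ii}}\mathbf 1_{i=j}$ and
\[
a_k=u^TQu,\qquad b_k=\sum_{i,j}|M_{ij}u_iu_j|^2+\sum_i|u_i|^4,\qquad q_k(M)=|a_k|^2+b_k+|M_{kk}|^2 .
\]
We claim that for $|c|\le C$,
\begin{gather}
F(M+cuu^T)=F(M)+\re(ca_k)+O(b_k),\label{Fexp}\\
q_k(M)\le C,\qquad q_k(M+cuu^T)\le Cq_k(M),\qquad \sum_kq_k(M)\le CF(M).\label{qk}
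\end{gather}
Equation \eqref{Fexp} is Taylor's formula applied to each entry. The first bound in \eqref{qk} holds because the rows of $Q$ have bounded $\ell_1$ norm.

For the second bound, the update multiplies $u$ by $1+cM_{kk}$ and increases $b_k$ by at most a constant factor. It changes $Q_{ij}$ by $O(|M_{ij}|^2|u_iu_j|+|u_iu_j|^3+|u_i|^2\mathbf 1_{i=j})$. So the new value of $|a_k|$ is at most $C(|a_k|+b_k)$.

For the third bound, $a_k=(MQM)_{kk}$ gives $\sum_k|a_k|^2\le C\|Q\|_F^2\le CF(M)$. The matrix $V=(|M_{ij}|^2)$ has bounded row sums, so $\sum_kb_k=\Tr V^3+\Tr V^2\le C\Tr V^2\le CF(M)$.

\step2 Put $F_S=F(M^S(K))+F(M^S(K'))$ and $q_k(S)=q_k(M^S(K))+q_k(M^S(K'))$. For a constant $C_1$ to be chosen, let $\alpha_t=e^{-C_1t}$. For complex $\zeta$ with $|\zeta|\le\alpha_1$, let
\[
\Psi_t(S)=\exp\big(\alpha_tF_S+\re(\zeta f_S(K'))\big),\qquad 0\le t\le1 .
\]
Let $\Xi$ be the change in the exponent when $k\notin S$ is added to $S$. By \eqref{update}, \eqref{drift}, \eqref{finc} and \eqref{Fexp},
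\[
|\Xi|\le C\alpha_t\sqrt{q_k(S)}\le C,\qquad \E[\Xi\mid X_S]\le C\alpha_tq_k(S).
\]
Hence $\E[e^\Xi-1\mid X_S]\le C\alpha_tq_k(S)$. Since the update can be undone, \eqref{qk} also gives $\Psi_t(S)q_k(S)\le C\Psi_t(S\cup k)q_k(S\cup k)$. The sum in \eqref{russo} is therefore at most
\[
C\alpha_t\E\Big[\Psi_t(S_t)\sum_kq_k(S_t)\Big]\le C'\alpha_t\E\big[\Psi_t(S_t)F_{S_t}\big],
\]
where $C'$ does not depend on $C_1$. With $C_1=C'$, the function $\E\Psi_t(S_t)$ is nonincreasing. Thus $Pe^{\re(\zeta f)}\le e^{F(A)+F(A')}$. Taking $\zeta=\pm\alpha_1,\pm i\alpha_1$ gives $Pe^{\alpha_1|f|/2}\le4e^{F(A)+F(A')}$, and Jensen's inequality finishes the proof.
\end{proof}

For real symmetric $U$, define $\tn U=\|U\|+|U|_4+(\sum_iU_{ii}^2)^{1/2}$.

\begin{corollary}\label{taylor}
Let $K_0\in\cK_\delta$, $\beta=1+F(A)+F(K_0-\diag m)$ and $\tn U\le\delta/8$. Then $\|\log(p_{K_0}/p_K)\|_\psi\le C\beta$, and
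\[
\|\Tr(G_{K_0}U)\|_\psi\le C\beta\tn U,\qquad
\Big\|\log\frac{p_{K_0+U}}{p_{K_0}}-\Tr(G_{K_0}U)\Big\|_\psi\le C\beta\tn U^2 .
\]
\end{corollary}

\begin{proof}
The first function is $f(K_0)-f(K)$. For the other two, Theorem \ref{key} gives $\|f(K_0+zU)\|_\psi\le C\beta$ on the disc $|z|\le\delta/(4\tn U)$, whose radius is at least $2$. Apply Cauchy's integral formula.
\end{proof}

The same method shows that $G$ inherits the small entries of $K$.

\begin{lemma}\label{deloc}
If $K$ is $\kappa$-flat, then $P\sum_{i\ne j}|G_{ij}|^p\le C\kappa^pN^{2-p/2}$ for $1\le p\le12$.
\end{lemma}

\begin{proof}
Let $M=M^S(K)$ and $u=Me_k$. Since $\E[g\mid X_S]=0$, adding $k\notin S$ increases $|M|_{12}^{12}$ in conditional mean by at most $Cb'_k$, where
\[
b'_k=\sum_{i,j}\big(M_{ij}^{10}u_i^2u_j^2+u_i^{12}u_j^{12}\big).
\]
A bounded update $M\mapsto M+cuu^T$ increases $b'_k$ by at most a constant factor. The matrix $V=M\circ M$ has bounded row and column sums, so $|V^2|_6\le C|V|_6$. By H\"older's inequality,
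\[
\sum_kb'_k\le|V|_6^5\,|V^2|_6+C|M|_{12}^{12}\le C|M|_{12}^{12}.
\]
Now \eqref{russo} and Gronwall's lemma give $P|M^{[N]}(K)|_{12}^{12}\le C|A|_{12}^{12}\le C\kappa^{12}N^{-4}$. Since $G=\Delta-\Delta M^{[N]}(K)\Delta$, this is the case $p=12$. H\"older's inequality gives the other cases.
\end{proof}

\section{Maximum likelihood estimator of flat DPPs}

Let $P_n$ denote the average over $n\ge3$ independent observations from $p_K$.

\begin{definition}
The MLE $\hat K_n$ is any global maximizer of $P_n\log p_{K'}$ over $K'\in\cK_\delta$. We let $\tilde K_n$ be an element of $\{D\hat K_nD:D\in\cD\}$ closest to $K$ in Frobenius norm.
\end{definition}

The competitors $K'$ need not be flat. A spectral restriction and a sign alignment also appear in the Berry--Esseen theorem of \cite{HS23}. We put
\[
\theta=N/\sqrt n,
\]
and write $a\lesssim b$ for $a\le C(\kappa\log n)^Cb$. Our assumption, with $C_0=C_0(\delta)$ sufficiently large, is
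\begin{equation}\tag{A}\label{A}
K\in\cK_{2\delta}\text{ is $\kappa$-flat},\qquad n\ge C_0(\kappa\log n)^{C_0}N^2 .
\end{equation}

\subsection{Strong consistency}\label{s:cons}

A kernel without zero entries is determined up to $\cD$ by its principal minors of order at most three; see \cite{UBMR17,GL25}. We need a quantitative version with the right dependence on $N$.

\begin{lemma}\label{stab}
There is an absolute constant $c_0>0$ with the following property. If $K\in\cK_0$ is $\kappa$-flat, $K'\in\cK_0$ and $h=h(K',K)\le c_0$, then
\[
\Big(\sum_i(K'_{ii}-K_{ii})^2\Big)^{1/2}+\|K'\circ K'-K\circ K\|_F+\frac{\ell(K',K)}{\sqrt N}\le C\kappa^Ch .
\]
\end{lemma}

\begin{proof}
Put $B=K'-\diag m$, $d=(B_{ii})_i$ and $Y_i=X_i-m_i$. Let $P'$ denote the mean under $p_{K'}$. Then $\|B\|\le1$ and $P'\prod_{i\in S}Y_i=\det B_S$.

\step1 Let $\varphi=\sum_{|S|=r}a_S\prod_{i\in S}Y_i$, where $r\le3$ and $\sum a_S^2=1$. We claim that
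\begin{equation}\label{second}
P'\varphi^2\le C(1+\|d\|^2)^r\big(1+\mathbf 1_{r\ge2}|B|_4^4\big).
\end{equation}
View $a$ as a symmetric array that vanishes when two indices coincide. Expand $\varphi^2$ and use $Y_i^2=\sigma_i^2+(1-2m_i)Y_i$ on the common indices. This writes $P'\varphi^2$ as a bounded number of sums of the form
\[
\sum_{\mathbf i,\mathbf j,\mathbf k,\mathbf l}w_{\mathbf k\mathbf l}\,a_{\mathbf i\mathbf k\mathbf l}\,a_{\mathbf j\mathbf k\mathbf l}\det B_{(\mathbf i,\mathbf j,\mathbf k)},\qquad |w_{\mathbf k\mathbf l}|\le1 .
\]
The tuples of indices may range freely, since a repeated index annihilates one of the factors.

Fix $\mathbf l$ and expand the determinant. Each permutation defines an operator with inputs $(\mathbf j,\mathbf k)$ and outputs $(\mathbf i,\mathbf k)$, which is a tensor product over its cycles. A cycle contained in $\mathbf i$, or in $\mathbf j$, contributes a vector. Its squared norm is $\|d\|^2$ if the cycle has length one, and $\Tr(B\circ B)^s\le|B|_4^4$ if it has length $s\ge2$. Each side has at most one cycle of the latter kind.

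Every other cycle contributes a contraction, by the argument of \cite{MS12}. For length one this is clear. Otherwise choose two distinct vertices, the first carrying an input and the second an output, and orient both arcs from the first to the second. Each vertex then has at least one incoming and one outgoing leg. It acts by $e_b\otimes\dots\otimes e_b\mapsto e_b\otimes\dots\otimes e_b$ and annihilates the other basis vectors, so it has norm one. Each edge acts by $B$. The cycle is a composition of these contractions. Summing over $\mathbf l$ proves \eqref{second}.

\step2 By Cauchy--Schwarz, $|P'\varphi-P\varphi|\le h(2P\varphi^2+2P'\varphi^2)^{1/2}$. The supremum of the left side over $a$ is the $\ell_2$ norm of $(\det B_S-\det A_S)_{|S|=r}$. The bound \eqref{second} applies to $P$ as well, with $A$ in place of $B$.

For $r=1$ we get $\|d\|\le Ch(1+\|d\|)$, so $\|d\|\le Ch\le1$ if $c_0$ is small. For $r=2$ we get $\|B\circ B-A\circ A\|_F\le Ch(\kappa^2+\|B\circ B\|_F)$, and hence $\|B\circ B-A\circ A\|_F\le C\kappa^2h$. This bounds the first two terms of the lemma. For $r=3$ we use
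\[
\det B_{\{i,j,k\}}=2B_{ij}B_{jk}B_{ki}+d_id_jd_k-d_iB_{jk}^2-d_jB_{ik}^2-d_kB_{ij}^2 .
\]
For distinct indices put $y_{ij}=\sqrt NK_{ij}$, $y'_{ij}=\sqrt NK'_{ij}$, and
\[
e_{ij}=(y_{ij}'^2-y_{ij}^2)^2,\qquad t_{ijk}=(y'_{ij}y'_{jk}y'_{ki}-y_{ij}y_{jk}y_{ki})^2 .
\]
Writing $\epsilon$ for any quantity at most $C\kappa^Ch^2$, we conclude that $\sum e_{ij}\le\epsilon N^2$ and $\sum t_{ijk}\le\epsilon N^3$.

\step3 We align the signs by the cone argument used for coboundary expansion \cite{LM06,Gro10}. Call $ij$ an edge if $|y_{ij}|\ge1/\kappa$. Give it the sign $\chi_{ij}=1$ if $y_{ij}y'_{ij}\ge0$, and $\chi_{ij}=-1$ otherwise. A triangle whose signs multiply to $-1$ has $t_{ijk}\ge\kappa^{-6}$, so there are at most $\epsilon N^3$ such triangles.

Choose a uniform vertex $v$ and, for every $i$, a uniform common neighbour $w_i$ of $v$ and $i$. Put $D_{ii}=\chi_{vw_i}\chi_{w_ii}$. For a uniform edge $ij$, the number $D_{ii}\chi_{ij}D_{jj}$ is the product of the signs along the closed walk $v,w_i,i,j,w_j,v$. These vertices have at least $N/2$ common neighbours; choose one uniformly. It spans a triangle with each of the five steps, and the product of the signs of these triangles is $D_{ii}\chi_{ij}D_{jj}$. Each of them equals a given triangle with probability at most $C/N^3$.

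Hence, after replacing $K'$ by a suitable $DK'D$, at most $\epsilon N^2$ edges have $y_{ij}y'_{ij}<0$. This replacement does not change $e$ or $t$.

\step4 Put $\nu_{ij}=(y'_{ij}-y_{ij})^2$. If $|y'_{ij}|>2\kappa$ then $\nu_{ij}\le e_{ij}$, and otherwise $\nu_{ij}\le9\kappa^2$. On an edge with $y_{ij}y'_{ij}\ge0$ we have $\nu_{ij}\le\kappa^2e_{ij}$. So the sum of $\nu$ over edges is at most $\epsilon N^2$.

For any $i\ne j$ and any common neighbour $k$,
\[
\nu_{ij}\le e_{ij}+C\kappa^C(t_{ijk}+\nu_{ik}+\nu_{jk}).
\]
Indeed, if $|y'_{ij}|>2\kappa$, the first term suffices. If not, but $|y'_{ik}|$ or $|y'_{jk}|$ exceeds $2\kappa$, then $\nu_{ij}\le9\kappa^2\le9(\nu_{ik}+\nu_{jk})$. In the remaining case, telescope the difference in $t_{ijk}$ and use $|y_{ik}y_{jk}|\ge\kappa^{-2}$. Averaging over the at least $0.8N$ choices of $k$ gives $\sum_{i\ne j}\nu_{ij}\le\epsilon N^2$. Thus $\ell(K',K)^2\le\epsilon N$.
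\end{proof}

\begin{theorem}\label{cons}
Assume \eqref{A}. With probability at least $1-n^{-2}$, every $K'\in\cK_0$ with $P_n\log p_{K'}\ge P_n\log p_K$ satisfies
\[
h(K',K)\le C\theta\sqrt{\log n},\qquad \ell(K',K)\le C\kappa^C\theta\sqrt{N\log n}.
\]
In particular, if $N$ and $K$ vary with $n$ and $\kappa^C\theta\sqrt{\log n}\to0$, then $\ell(\hat K_n,K)/\sqrt N\to0$ almost surely.
\end{theorem}

\begin{proof}
We use a standard bracketing argument; compare \cite{WS95}. Let $\gamma=1/(nN)$. Flipping each coordinate independently with probability $\gamma$ turns the kernel $K'$ into $\gamma I+(1-2\gamma)K'\in\cK_\gamma$. The new mass function is at least $(1-\gamma)^Np_{K'}$. On $\cK_\gamma$ the logarithm of the mass function is $N/\gamma$-Lipschitz in operator norm.

So there is a set of $\exp(CN^2\log n)$ kernels such that every $K'$ satisfies $p_{K'}\le e^{3/n}p_{K''}$ for one of its members $K''$. This implies $h(K',K'')^2\le3/n$. Markov's inequality for the square root of the likelihood ratio gives
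\[
\PP\big(nP_n\log(p_{K''}/p_K)\ge-3\big)\le\exp\big(\tfrac32-\tfrac n2h(K'',K)^2\big).
\]
A union bound proves the first estimate. Lemma \ref{stab} gives the second, and the Borel--Cantelli lemma gives the last statement.
\end{proof}

If $n\ge C(\kappa\log n)^CN^3$, the theorem places every maximizer over $\cK_0$ inside $\cK_\delta$. In that range all our results also hold for the unrestricted MLE. The next proposition shows that $N^2$ in \eqref{A} cannot be lowered.

\begin{proposition}
There is $c>0$ such that, for large $N$ and $n\le cN^2$, every estimator $T$ has $\PP(\ell(T,K)\ge c\sqrt N)\ge\frac12$ for some $12$-flat $K\in\cK_{1/4}$.
\end{proposition}

\begin{proof}
Let $K=I/2+S/(12\sqrt N)$, where $S$ is uniform among symmetric sign matrices with zero diagonal and $\|S\|\le3\sqrt N$. By the norm bound for Wigner matrices, there are at least $2^{N(N-1)/2-1}$ of them for large $N$. Theorem \ref{key} gives $\mathrm{KL}(p_K,p_{I/2})=Pf(K)\le C$. So the sample has mutual information at most $Cn$ with $S$. For small $c$, an $\ell$-ball of radius $c\sqrt N$ contains at most $2^{N+N^2/8}$ of these kernels. Apply Fano's inequality.
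\end{proof}

\subsection{Linear expansion}

Write $s_U=\Tr(GU)$ for the score in the direction $U$. For a vector $y=(y_{ij})_{i\le j}$, let $\mat(y)$ be the symmetric matrix with diagonal entries $y_{ii}$ and off-diagonal entries $\sqrt Ny_{ij}$. Then $s_{\mat(y)}=y\cdot z$, where
\[
z_{ii}=G_{ii},\qquad z_{ij}=2\sqrt NG_{ij}\quad(i<j),\qquad \|z\|\le CN .
\]
The Fisher information in these coordinates is $J=P(zz^T)$.

A flat kernel is irreducible, so $\ell(K+tU,K)=|t|\|U\|_F$ for small $t$. Also $h(K+tU,K)/|t|\to\|s_U\|_2/2$ as $t\to0$. Hence Lemma \ref{stab} gives
\begin{equation}\label{Jinv}
\|J^{-1}\|\le C\kappa^C .
\end{equation}
Define $H_n=\mat(J^{-1}P_nz)$. It is centred, its covariance is the Cram\'er--Rao bound, and
\begin{equation}\label{Hn}
P(s_{H_n}s_U)=P_ns_U\quad\text{for all }U.
\end{equation}
Here and below, $P$ acts on the variable $x$ with the sample held fixed.

\begin{theorem}\label{expansion}
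Assume \eqref{A}. With probability at least $1-Cn^{-2}$, we have $\|H_n\|\lesssim\theta$ and
\[
\|\tilde K_n-K-H_n\|_F\lesssim\theta^{1/6}\sqrt{N^3/n}.
\]
\end{theorem}

\begin{proof}
Write $\lambda_H=\log(p_{K+H}/p_K)$ and $\tau=\theta^{2/3}$. Each event used in the five steps below has probability at least $1-Cn^{-2}$.

\step1 We first control $H_n$. It is an average of independent copies of $\xi=\mat(J^{-1}z)$. The vector $J^{-1}z$ has norm $\lesssim N$ and covariance $J^{-1}$. Hence $\|\xi\|_F\lesssim N^{3/2}$, and $P(v^T\xi w)^2\lesssim N$ for unit vectors $v,w$. The latter gives $\|P\xi^2\|\lesssim N^2$. The scalar and matrix Bernstein inequalities \cite{Tro12} yield
\begin{equation}\label{nice}
\|H_n\|\lesssim\theta,\qquad \max_{i\ne j}|(H_n)_{ij}|\lesssim\frac\theta{\sqrt N},\qquad \max_i|(H_n)_{ii}|\lesssim\frac\theta N .
\end{equation}
Thus $\tn{H_n}\lesssim\theta$, and $K_1=K+H_n$ is a $2\kappa$-flat element of $\cK_\delta$. Corollary \ref{taylor} gives $\|s_{H_n}\|_\psi\lesssim\theta$ and $\|\lambda_{H_n}-s_{H_n}\|_\psi\lesssim\theta^2$. Both norms are small by \eqref{A}, so we may exponentiate:
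\begin{equation}\label{tilt}
\|p_{K_1}/p_K-1-s_{H_n}\|_2\lesssim\theta^2,\qquad h(K_1,K)\lesssim\theta .
\end{equation}
Finally, $\|J^{-1/2}z\|^2\lesssim N^2$, so the matrix Chernoff inequality \cite{Tro12} and \eqref{A} give
\begin{equation}\label{chernoff}
P_ns_U^2\le2Ps_U^2\quad\text{for all }U .
\end{equation}

\step2 By Step 1 and Theorem \ref{cons}, there is a deterministic $r\lesssim\theta$ such that both $H_n$ and $\tilde K_n-K$ belong to
\[
\cH=\{H:\ K+H\in\cK_\delta,\ h(K+H,K)\le r,\ \|H\|_F\le r\sqrt N\}.
\]
For $H\in\cH$, Lemma \ref{stab} gives $\sum_iH_{ii}^2\lesssim\theta^2$ and $F(A+H)\lesssim1$. So Corollary \ref{taylor} applies at $K_0=K+H$ with $\beta\lesssim1$. Moreover,
\begin{equation}\label{lamH}
\|\lambda_H\|_\psi\lesssim1,\qquad \|\lambda_H\|_2\lesssim\theta .
\end{equation}
For the second bound, use $\lambda^2\le C(1+|\lambda|)^2(e^{\lambda/2}-1)^2$ where $|\lambda_H|\le C\|\lambda_H\|_\psi\log n$, together with $P(e^{\lambda_H/2}-1)^2\le r^2$. The remaining region contributes $\lesssim1/n$ to $P\lambda_H^2$.

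\step3 We partition $\cH$ into deterministic cells, each with a representative $H'$, so that for every $H$ in that cell the function $w_H=\lambda_H-\lambda_{H'}-s_{H-H'}$ satisfies
\begin{equation}\label{cell}
\|w_H\|_2\lesssim\tau^2,\qquad \|w_H\|_\psi\lesssim\tau .
\end{equation}
If $\tau N^2<1$, then $\tn H\le3\|H\|_F\lesssim\tau$ on $\cH$. By Corollary \ref{taylor}, one cell with $H'=0$ suffices. If $\tau N^2\ge1$, we construct a partition with
\begin{equation}\label{count}
\log(\text{number of cells})\lesssim\tau N^2 .
\end{equation}

A matrix $H\in\cH$ has at most $\tau N$ eigenvalues of modulus above $r/\sqrt\tau\lesssim\tau$. It has at most $\tau N^2$ entries of modulus above $r/\sqrt{\tau N}\lesssim\tau/\sqrt N$. Record these eigenvalues with their eigenvectors, and these entries with their positions, to precision $n^{-3}$. The number of possible records obeys \eqref{count}. Two matrices with the same record differ by $\lesssim\tau$ in both $\|\cdot\|$ and $|\cdot|_4$. By Step 2 their diagonals differ by $\lesssim\theta$, so they differ by $\lesssim\tau$ in $\tn\cdot$.

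Fix a record and a matrix $H_0$ with that record, and let $G_0=G_{K+H_0}$. For $H,H'$ with the same record, Corollary \ref{taylor} at $K+H_0$ gives
\[
\|\lambda_H-\lambda_{H'}-s_{H-H'}-\mathcal L(H-H')\|_\psi\lesssim\tau^2,\qquad\text{where }\mathcal LU=\Tr((G_0-G)U).
\]
The same corollary gives $\|\mathcal L(H-H')\|_\psi\lesssim\tau$. This proves the second bound in \eqref{cell}.

For the first bound, regard $\mathcal L$ as a map from symmetric matrices with the Frobenius norm to $L^2(P)$. Its squared Hilbert--Schmidt norm is
\[
P\|G_0-G\|_F^2=P\|G_0H_0G\|_F^2\lesssim\theta^2N .
\]
So its singular values after the first $\lfloor\tau N^2\rfloor$ are $\lesssim\theta/\sqrt{\tau N}$. Add to the record the coordinates of $H$ along the first $\lfloor\tau N^2\rfloor$ right singular vectors, again to precision $n^{-3}$. This preserves \eqref{count}. Within each resulting cell, $\|\mathcal L(H-H')\|_2\lesssim\theta^2/\sqrt\tau\le\tau^2$, which completes \eqref{cell}.

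\step4 Define the linear functional
\[
\nu(\varphi)=(P_n-P)\varphi-P(s_{H_n}\varphi).
\]
It vanishes on scores, by \eqref{Hn}. We claim that
\begin{equation}\label{nu}
\sup_{H\in\cH}|\nu(\lambda_H)|\lesssim\theta^{7/3}.
\end{equation}

We use two deviation bounds. For a fixed function and $t\ge1$, each fails with probability at most $2e^{-t}$. The first is
\begin{equation}\label{bern}
|(P_n-P)\varphi|\le C\|\varphi\|_2\sqrt{t/n}+C\|\varphi\|_\psi\,t\log n/n .
\end{equation}
This is Bernstein's inequality: with $b=\|\varphi\|_\psi$, splitting at $2b\log n$ gives $P|\varphi|^k\le k!(Cb\log n)^{k-2}(P\varphi^2+Cb^2/n)$ for $k\ge2$. The second is that, on the event \eqref{chernoff},
\begin{equation}\label{selfn}
|P_ns_U|\le\|s_U\|_2\sqrt{6t/n}.
\end{equation}
To see this, note that $e^{y-y^2/2}\le1+y+y^2/2$ implies $P\exp(as_U-a^2(s_U^2+Ps_U^2)/2)\le1$ for every real $a$. Apply Markov's inequality to the product over the sample and optimize $a$.

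Now $\nu(\lambda_H)=\nu(w_H)+\nu(\lambda_{H'})$. Within a cell, $H\mapsto w_H(x)$ is $C\sqrt N$-Lipschitz in Frobenius norm. Applying \eqref{bern} on an $n^{-3}$-net of every cell, with $t\lesssim N^2$, therefore gives
\[
\sup_{H\in\cH}|(P_n-P)w_H|\lesssim\tau^2\theta+\tau\theta^2\lesssim\theta^{7/3}.
\]
Also $|P(s_{H_n}w_H)|\lesssim\theta\tau^2=\theta^{7/3}$ by Cauchy--Schwarz.

It remains to treat the representatives when $\tau N^2\ge1$. Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto the space of scores. By \eqref{Hn}, $\nu(\lambda_{H'})=(P_n-P)\lambda_{H'}-P_n\Pi\lambda_{H'}$. By \eqref{count}, a union bound needs only $t\lesssim\tau N^2$. Then \eqref{lamH}, \eqref{bern} and \eqref{selfn} give $|\nu(\lambda_{H'})|\lesssim\sqrt\tau\,\theta^2+\tau\theta^2\lesssim\theta^{7/3}$. This proves \eqref{nu}.

\step5 Let $P_1$ denote the mean under $p_{K_1}$. Combining \eqref{tilt}, \eqref{lamH} and \eqref{nu} gives
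\[
\sup_{H\in\cH}|P_n\lambda_H-P_1\lambda_H|\lesssim\theta^{7/3}.
\]
The likelihood of $\tilde K_n$ is at least that of $K_1$. Therefore
\[
h(\hat K_n,K_1)^2\le\mathrm{KL}(p_{K_1},p_{\hat K_n})=P_1(\lambda_{H_n}-\lambda_{\tilde K_n-K})\lesssim\theta^{7/3}.
\]
Apply Lemma \ref{stab} with the flat kernel $K_1$ in place of $K$. Some sign conjugate of $\hat K_n$ then has the form $B=K+H_n+R$ with $\|R\|_F\lesssim\theta^{7/6}\sqrt N$.

Write $\tilde K_n=DBD$, and let $k\le N/2$ be the size of the smaller sign class of $D$. A subscript $c$ will denote restriction to the entries with $D_{ii}\ne D_{jj}$. The minimality of $\tilde K_n$ gives $\Tr(B_cK_c)\le0$, so $\|K_c\|_F\le\|(H_n)_c\|_F+\|R\|_F$. Flatness gives $\|K_c\|_F^2\ge0.8k/\kappa^2$, while \eqref{nice} gives $\|(H_n)_c\|_F^2\lesssim k\theta^2$. By \eqref{A}, $\|(H_n)_c\|_F\le\frac12\|K_c\|_F$. Hence $\|K_c\|_F\le2\|R\|_F$, and $\|\tilde K_n-B\|_F=2\|B_c\|_F\le8\|R\|_F$. Since $\theta\sqrt N=\sqrt{N^3/n}$, the theorem follows.
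\end{proof}

\subsection{Explicit form of the Fisher information}

Each entry of $J$ is a sum of $2^N$ terms. We now show that $J$ is essentially given by the inverse of one $N\times N$ matrix. Let
\[
\Sigma=\Cov(X)=K\circ(I-K),\qquad \Omega=\Sigma^{-1}.
\]
Let $J_0$ be the diagonal matrix with entry $\Omega_{ii}$ at the coordinate $ii$, and entry $4N\Omega_{ij}$ at the coordinate $ij$ for $i<j$.

\begin{theorem}\label{fisher}
Let $K\in\cK_{2\delta}$ be $\kappa$-flat. Then all $N(N+1)/2$ diagonal entries of $J_0$ lie between $(C\kappa^C)^{-1}$ and $C\kappa^C$, and
\[
\|J-J_0\|_F\le C\kappa^C\sqrt N .
\]
\end{theorem}

\begin{proof}
\step1 The Schur product theorem gives $\delta^2I\preceq\Sigma\preceq I$, so $1\le\Omega_{ii}\le\delta^{-2}$. The correlation matrix of $X$ is $I-W$, where $W_{ii}=0$ and $W_{ij}=K_{ij}^2/(\sigma_i\sigma_j)$. Since $W$ has nonnegative entries, its norm is its largest eigenvalue, which is at most $1-\delta^2$. Thus
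\begin{equation}\label{neumann}
\Omega_{ij}=\frac1{\sigma_i\sigma_j}\sum_{k\ge1}(W^k)_{ij},\qquad i\ne j .
\end{equation}
For $k\ge2$ we have $(W^k)_{ij}\le\|We_i\|\|We_j\|\|W\|^{k-2}$, so $N\Omega_{ij}\le C\kappa^4$. Flatness gives $N\Omega_{ij}\ge N(W^2)_{ij}\ge0.8\kappa^{-4}$.

\step2 Put $T_{ijkl}=P(G_{ij}G_{kl})$. Call $(i,j,k,l)$ unpaired if some index occurs in it an odd number of times. We claim that
\begin{equation}\label{unpaired}
\sum_{\text{unpaired}}T_{ijkl}^2\le C\kappa^{12}/N .
\end{equation}
Let $R=\{i,j,k,l\}$ and condition on $X_{R^c}$. Write $K^R=\diag\pi+a$, where $a$ has zero diagonal, and let $\eta=|a|_\infty$. Put $\Delta'_b=1/(\pi_b-1+x_b)$. Under the product Bernoulli$(\pi)$ law $P_0$, these variables are independent, centred and bounded. The conditional law of $X_R$ has $P_0$-density
\[
q=\sum_{S\subseteq R}\det a_S\prod_{b\in S}\Delta'_b .
\]
Regard $q$ as a polynomial in all $|R|^2$ entries of $a$. By \eqref{cavity}, $G_{ij}=\partial_{ji}q/q$, and so
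\[
\E[G_{ij}G_{kl}\mid X_{R^c}]=P_0\big(\partial_{ji}q\,\partial_{lk}q/q\big).
\]

For $\eta\le1/C$, expand $1/q$ as a geometric series. Each resulting term is indexed by sets $S_1,S_2,\dots$ that cover $R$, and has degree $\sum_s|S_s|-2$ in $a$. Its mean vanishes unless every point of $R$ is covered at least twice. Hence the conditional mean is $O(\eta^{2|R|-2})$. For an unpaired tuple with $|R|=2$, the conditional mean is also odd in $a$, so it is $O(\eta^3)$. For $\eta>1/C$ these bounds are trivial.

Next, $\eta\le C\max_{b\ne c\in R}|G_{bc}|$. This follows from \eqref{cavity} and the commutator identity $[G_R^{-1},e_be_b^T]=-G_R^{-1}[G_R,e_be_b^T]G_R^{-1}$. By Jensen's inequality, the left side of \eqref{unpaired} is therefore at most
\[
C\,P\sum_{b\ne c}\big(N^2G_{bc}^{12}+NG_{bc}^8+G_{bc}^6\big).
\]
Lemma \ref{deloc} now gives \eqref{unpaired}.

\step3 Put $\Theta_{ij}=T_{iijj}$. By multilinearity, \eqref{pmf} sums to one for every square matrix. So $P\det(I+GU)=1$ for all $U$, symmetric or not. The coefficient of $U_{ii}U_{jj}$ gives $PG_{ij}^2=\Theta_{ij}$.

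With $D_x=\diag x$, we have $(I-K)G=D_xG-I$ and $GK=I+G(I-D_x)$. Hence $(I-K)GK=D_x-K+D_xG(I-D_x)$, and
\[
x_k-m_k=\big((I-K)GK\big)_{kk}.
\]
Differentiating $Px_k=K_{kk}$ in $K_{ii}$ gives $P(G_{ii}(x_k-m_k))=\mathbf 1_{i=k}$. Substitute the last display and separate the diagonal of $G$. This yields
\[
\mathbf 1_{i=k}=(\Theta\Sigma)_{ik}+\big((I-K)T^{(i)}K\big)_{kk},\qquad T^{(i)}_{bc}=T_{iibc}\mathbf 1_{b\ne c}.
\]
By \eqref{unpaired}, $\|\Theta\Sigma-I\|_F^2\le\sum_i\|T^{(i)}\|_F^2\le C\kappa^{12}/N$. Therefore $\|\Theta-\Omega\|_F^2\le C\kappa^{12}/N$.

The diagonal entries of $J$ are $\Theta_{ii}$ and $4N\Theta_{ij}$. The entries at positions $(ii,jj)$, $i\ne j$, are $\Theta_{ij}$, and their squares sum to at most $C\kappa^4$ by Lemma \ref{deloc}. Every other entry is an unpaired value of $T$ multiplied by at most $4N$. Hence $\|J-J_0\|_F^2\le C\kappa^{12}N$.
\end{proof}

\subsection{Berry--Esseen theorem}

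Let $\Gamma$ be the symmetric random matrix with zero diagonal and independent entries
\[
\Gamma_{ij}\sim\mathcal N\big(0,1/(4\Omega_{ij})\big),\qquad i<j .
\]
By Theorem \ref{fisher}, $\E\|\Gamma\|_F^2$ lies within a factor $C\kappa^C$ of $N^3$. Let $\mathcal W_2$ be the quadratic Wasserstein distance for the Frobenius norm, and let $\Phi$ be the standard normal distribution function. The following is our main result.

\begin{theorem}\label{main}
Assume \eqref{A}, and put $\varepsilon=C\kappa^C\big((\log n)^C(N^2/n)^{1/12}+N^{-1/2}\big)$. Then
\begin{equation}\label{W2}
\mathcal W_2\big(\sqrt n(\tilde K_n-K),\Gamma\big)\le\varepsilon\,(\E\|\Gamma\|_F^2)^{1/2},
\end{equation}
and
\begin{equation}\label{BE}
\binom N2^{-1}\sum_{i<j}\sup_t\Big|\PP\Big(2\sqrt{n\Omega_{ij}}\,(\tilde K_n-K)_{ij}\le t\Big)-\Phi(t)\Big|\le\varepsilon^{2/3}.
\end{equation}
If $\varepsilon\le1$, then moreover
\begin{equation}\label{risk}
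(1-\varepsilon)\sum_{i\ne j}\frac1{4n\Omega_{ij}}\le\E\,\ell(\hat K_n,K)^2\le(1+\varepsilon)\sum_{i\ne j}\frac1{4n\Omega_{ij}} .
\end{equation}
\end{theorem}

\begin{proof}
We enlarge the constant in $\varepsilon$ as needed.

\step1 We always have $\|\tilde K_n-K-H_n\|_F\lesssim N^{3/2}$. The exceptional event in Theorem \ref{expansion} is therefore negligible, and $n\E\|\tilde K_n-K-H_n\|_F^2\lesssim\theta^{1/3}N^3$.

\step2 We use Zhai's theorem \cite[Theorem 1.1]{Zha18}. For $n$ i.i.d.\ centred vectors in $\mathbb R^d$ of norm at most $b$, the sum divided by $\sqrt n$ is within $\mathcal W_2$-distance $5\sqrt d\,b(1+\log n)/\sqrt n$ of the Gaussian vector with the same covariance. With $\zeta$ a standard Gaussian vector, it gives
\[
\mathcal W_2\big(\sqrt nJ^{-1}P_nz,\,J^{-1/2}\zeta\big)\lesssim N\theta .
\]
The function $t^{-1/2}$ is $C\kappa^C$-Lipschitz on an interval containing the spectra of $J$ and $J_0$. By Theorem \ref{fisher}, $\|J^{-1/2}-J_0^{-1/2}\|_F\le C\kappa^C\sqrt N$. The map $\mat$ is $\sqrt{2N}$-Lipschitz. Finally, $\mat(J_0^{-1/2}\zeta)$ is a copy of $\Gamma$ plus a diagonal matrix of mean square norm at most $N$. The triangle inequality proves \eqref{W2}, and comparing second moments gives \eqref{risk}.

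\step3 In an optimal coupling for \eqref{W2}, let $\epsilon_{ij}$ be the $L^2$ distance between $2\sqrt{n\Omega_{ij}}(\tilde K_n-K)_{ij}$ and the standard normal variable $2\sqrt{\Omega_{ij}}\Gamma_{ij}$. Since $\Omega_{ij}\le C\kappa^C/N$, the average of $\epsilon_{ij}^2$ is at most $C\kappa^C\varepsilon^2$. By Chebyshev's inequality, the $ij$ term in \eqref{BE} is at most $\inf_{u>0}(u+\epsilon_{ij}^2/u^2)\le2\epsilon_{ij}^{2/3}$. Jensen's inequality gives \eqref{BE}.
\end{proof}

The variances can be estimated without aligning signs. Indeed, $\hat\Omega=(\hat K_n\circ(I-\hat K_n))^{-1}$ is invariant under $\cD$, and $\|\hat\Omega-\Omega\|_F\lesssim\theta$ on the event of Theorem \ref{cons}, by Lemma \ref{stab}.

For larger, but still polynomial, sample sizes the classical argument covers every linear functional and gives the rate $n^{-1/2}$ up to logarithms.

\begin{proposition}\label{every}
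Assume \eqref{A}. Let $U\ne0$ be symmetric and $v^2=\Var\Tr(UH_n)$. Then
\[
\sup_t\big|\PP\big(\Tr(U(\tilde K_n-K))\le vt\big)-\Phi(t)\big|\lesssim N^4/\sqrt n .
\]
\end{proposition}

\begin{proof}
We may assume $n\ge C(\kappa\log n)^CN^8$ and $\|U\|_F=1$. Put $H=\tilde K_n-K$. On the event of Theorem \ref{cons}, $\|H\|_F\lesssim\sqrt{N^3/n}$, so $\tilde K_n$ is interior to $\cK_\delta$. In Frobenius norm,
\[
0=P_nG_{K+H}=P_nG-P_n(GHG)+O(\|H\|_F^2).
\]
The operator $V\mapsto GVG$ has norm at most $\delta^{-2}$. Its mean $\mathcal I$ is the Fisher information, so $\mathcal IH_n=P_nG$ and $\|\mathcal I^{-1}\|\lesssim N$. By the matrix Bernstein inequality, its empirical mean differs from $\mathcal I$ by $\lesssim n^{-1/2}$ with probability at least $1-n^{-2}$. On these events $\|H-H_n\|_F\lesssim N^4/n$. Since $\|\mathcal I\|\le\delta^{-2}$, we have $v\ge\delta/\sqrt n$. The standardized summands of $\Tr(UH_n)$ have modulus at most $\|J^{-1/2}z\|\lesssim N$. The classical Berry--Esseen theorem completes the proof.
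\end{proof}

\section{Explicit variances and the frequency method}

Applying the two-by-two formula of \cite{HS23} to the pair $(X_i,X_j)$ estimates $K_{ij}^2$ by minus the sample covariance. This is also the estimator of \cite{UBMR17,GL25}. For $K_{ij}\ne0$, the delta method gives the resulting estimator of $|K_{ij}|$ the asymptotic variance
\[
\frac{\Var\big((X_i-m_i)(X_j-m_j)\big)}{4nK_{ij}^2}=\frac{\sigma_i^2\sigma_j^2}{4nK_{ij}^2}\big(1+O(K_{ij}^2)\big).
\]
By \eqref{neumann}, the ratio of $1/(4n\Omega_{ij})$ to this variance is, up to a factor $1+O(K_{ij}^2)$,
\[
\frac{W_{ij}}{W_{ij}+(W^2)_{ij}+(W^3)_{ij}+\cdots}.
\]

Suppose, for example, that $K_{ii}=m$ and $K_{ij}^2=\rho m(1-m)/(N-1)$ for all $i\ne j$. Then the ratio equals $(1-\rho)(1+\rho/(N-1))$. So the efficiency of the frequency method tends to
\[
1-\rho=\frac{\Var(\sum_iX_i)}{\sum_i\Var X_i}.
\]
For $K=I/2+bS/\sqrt{N-1}$, with $S$ a symmetric conference matrix and $0<b<\frac12$, this is $1-4b^2$. The two methods agree for $N=2$, but in high dimension the MLE can be better by an arbitrarily large factor.

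We now turn to a typical kernel with a given spectrum.

\begin{theorem}\label{haar}
Let $K=O\diag(\mu_1,\dots,\mu_N)O^T$, where $O$ is Haar distributed on the orthogonal group. Suppose the $\mu_a\in[2\delta,1-2\delta]$ are deterministic, with empirical mean tending to $m$ and empirical variance tending to $v>0$. Put $\sigma^2=m(1-m)$ and $\rho=v/\sigma^2\in(0,1)$. Then $K$ is $(\log N)$-flat with probability tending to one. If $N\to\infty$ and $n\ge N^2(\log N)^C$, then in probability
\[
\frac n{N^3}\,\E\big[\ell(\hat K_n,K)^2\mid K\big]\longrightarrow\frac{\sigma^2}{4\rho}\int_{\mathbb R}\frac{d\Phi(t)}{t^2+\rho/(1-\rho)} .
\]
\end{theorem}

\begin{proof}
\step1 By concentration on the sphere, $K_{ii}\to m$ and $r_i^2=(K^2)_{ii}-K_{ii}^2\to v$ in probability, uniformly in $i$. By invariance under rotations fixing $e_i$, the vector $(K_{ij})_{j\ne i}$ is $r_i$ times a uniform unit vector. Hence all moments of $\sqrt NK_{ij}$, $i\ne j$, are bounded. A union bound shows that, with probability tending to one, all off-diagonal entries are at most $C\sqrt{\log N/N}$ in modulus, and each row has $0.9N$ of them above $c/\sqrt N$ in modulus, where $c=c(v)>0$. This proves flatness. By the term $k=2$ of \eqref{neumann}, it also bounds all $N\Omega_{ij}$ below by a positive constant.

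\step2 For fixed $k$, the first $k$ rows of $O$ have the law of $(ZZ^T)^{-1/2}Z$, where $Z$ is a standard Gaussian $k\times N$ matrix. Let $\bar\mu$ be the mean of the $\mu_a$, and apply Lindeberg's theorem to $N^{-1/2}Z\diag(\mu_a-\bar\mu)Z^T$. It shows that the variables $\sqrt NK_{ij}$, $i<j\le k$, converge to independent $\mathcal N(0,v)$ variables. By exchangeability, the empirical law of all off-diagonal entries $\sqrt NK_{ij}$ tends to $\mathcal N(0,v)$ in probability.

\step3 Let $W'$ be the off-diagonal part of $K\circ K/\sigma^2$, and let $\bar W$ have all entries $\rho/N$. Then $\E\Tr(W'-\bar W)^4\to0$. Indeed, four distinct indices contribute $o(N^{-4})$ by Step 2 and the moment bounds, and all other terms together contribute $O(1/N)$. Hence $\|W-\bar W\|\to0$ in probability, while $\|W\|_F$ is bounded in probability. Telescoping $W^k-\bar W^k$ gives $\sum_{k\ge2}\|W^k-\bar W^k\|_F\to0$. By \eqref{neumann},
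\[
\frac1{N^2}\sum_{i\ne j}\Big(N\Omega_{ij}-\frac\rho{\sigma^2}\Big(\frac{NK_{ij}^2}v+\frac\rho{1-\rho}\Big)\Big)^2\to0
\]
in probability. Both quantities being compared are bounded below, so we may take reciprocals. By Step 2, $N^{-3}\sum_{i\ne j}1/(4\Omega_{ij})$ converges to the stated limit. Finally apply \eqref{risk} with $\kappa=\log N$, for which $\varepsilon\to0$.
\end{proof}

\section{Conclusion}

For flat kernels, and so for typical kernels with a given spectrum, the exponentially large variances found in \cite{BMRU17} do not occur. Up to logarithmic factors, the global MLE becomes Gaussian and attains the Cram\'er--Rao risk at the sample size where consistent estimation first becomes possible. Its variances are obtained by inverting the $N\times N$ matrix $K\circ(I-K)$.

Several questions remain. Near $n=N^2$ the bound \eqref{BE} covers most entries rather than all of them, and we do not expect the exponent $1/12$ to be sharp. For $n$ below about $N^3$ we have used the spectral restriction on the parameter space, and we do not know whether it can be removed. Finally, our results concern the global maximizer and give no algorithm for finding it.

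\begin{thebibliography}{BMRU17}
\bibitem[Bar26]{Bar26} Y. Baraud. Robust Bayes-like estimation of the distribution of a determinantal process. arXiv:2611.09426, 2026.
\bibitem[BMRU17]{BMRU17} V.-E. Brunel, A. Moitra, P. Rigollet and J. Urschel. Maximum likelihood estimation of determinantal point processes. arXiv:1701.06501, 2017.
\bibitem[BQS21]{BQS21} A. Bufetov, Y. Qiu and A. Shamov. Kernels of conditional determinantal measures and the Lyons--Peres completeness conjecture. \emph{J. Eur. Math. Soc.} 23, 2021.
\bibitem[FSZ23]{FSZ23} H. Friedman, B. Sturmfels and M. Zubkov. Likelihood geometry of determinantal point processes. arXiv:2307.13486, 2023.
\bibitem[GJWX22]{GJWX22} E. Grigorescu, B. Juba, K. Wimmer and N. Xie. Hardness of maximum likelihood learning of DPPs. \emph{COLT}, 2022.
\bibitem[GL25]{GL25} C. Gouri\'eroux and Y. Lu. A simple estimator of the correlation kernel matrix of a determinantal point process. arXiv:2505.14529, 2025.
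\bibitem[Gro10]{Gro10} M. Gromov. Singularities, expanders and topology of maps. Part 2. \emph{Geom. Funct. Anal.} 20, 2010.
\bibitem[HS23]{HS23} Y. Hu and H. Shi. Asymptotic properties of maximum likelihood estimators for determinantal point processes. arXiv:2307.00733, 2023.
\bibitem[KT12]{KT12} A. Kulesza and B. Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.} 5, 2012.
\bibitem[LM06]{LM06} N. Linial and R. Meshulam. Homological connectivity of random 2-complexes. \emph{Combinatorica} 26, 2006.
\bibitem[Mac75]{Mac75} O. Macchi. The coincidence approach to stochastic point processes. \emph{Adv. Appl. Probab.} 7, 1975.
\bibitem[MS12]{MS12} J. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.} 262, 2012.
\bibitem[Spo12]{Spo12} V. Spokoiny. Penalized maximum likelihood estimation and effective dimension. arXiv:1205.0498, 2012.
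\bibitem[Tro12]{Tro12} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem[UBMR17]{UBMR17} J. Urschel, V.-E. Brunel, A. Moitra and P. Rigollet. Learning determinantal point processes with moments and cycles. \emph{ICML}, 2017.
\bibitem[WS95]{WS95} W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 1995.
\bibitem[Zha18]{Zha18} A. Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 2018.
\end{thebibliography}

\end{document}
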